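# Stein's paradox for Bayesian-tuned kernel ridge regression: a sharp threshold for multi-task gains without negative transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-task kernel ridge regression can do much better than its single-task counterpart, and it can also do much worse. We ask when the gain can be obtained with no loss at all, for the total quadratic risk in the Gaussian fixed-design and white-noise models with known variance. The single-task method is Bayesian kernel ridge regression. Its prior on the inverse regularization parameter $\tau$ behaves like a power near zero and like $\tau^{a-1}$ at infinity, with $0<a\le1$.

For every positive-definite trace-class kernel in dimension at least three, we prove that running this method separately on $p$ tasks is admissible if and only if $ap\le1$. For the Jeffreys prior in white noise, with eigenvalues of order $i^{-2\beta}$, the condition is $p\le4\beta$. When $ap>1$, we construct an estimator with a strictly smaller risk for every collection of tasks. In fixed design it also matches both the multi-task and the single-task ridge oracles, with a leading constant tending to one and an explicit remainder.

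## 1 Introduction

Solving several regression problems together is usually a bet on their similarity. When the bet is lost, the joint estimator does worse than separate ones, which is called negative transfer. This paper determines, for a standard way of tuning kernel ridge regression, when no bet is needed.

The model for such a result is due to Stein [17] and James and Stein [11]. From three Gaussian means on, one estimator improves on the separate estimates for every value of the means, and it improves on them greatly when the means are small. The separate estimates in that theorem are not regularized. A tuned kernel method already shrinks within each task, so it is unclear whether anything remains to be gained uniformly.

Solnon [15] compared the oracle risk of single-task ridge regression with that of the multi-task estimator of Evgeniou et al. [9]. The multi-task oracle gains a power of $p$ when the tasks are close, and it can lose an unbounded factor when one task is an outlier. Together with the oracle inequality of Solnon, Arlot and Bach [16], this gives a data-driven improvement in favorable situations. Later methods, such as those of Duan and Wang [8] and Kim [12], retain the single-task *rate* in unfavorable ones. Aggregation of linear estimators [1, 7, 13] bounds the loss by an additive remainder. These guarantees are weaker than Stein's, which allows no loss.

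The closest earlier work is in decision theory. Brown [5] related admissibility in finite dimension to the recurrence of a diffusion, and Berger and Strawderman [2] studied the admissibility of hierarchical priors. Brown and Zhao [6] showed that isotropic shrinkage estimators applied independently to several blocks can be improved, and gave admissibility conditions for blockwise estimators. In our language, their kernels are multiples of the identity. For other kernels in finite dimension, Brown's criterion also suggests the threshold found below. In infinite dimension, Berger and Wolpert [3] studied the Stein effect relative to the unregularized estimator. George [10] combined several shrinkage targets while still dominating the unregularized estimator.

We first show that selecting a single regularization parameter from the data is already inadmissible for one task, in fixed design with two distinct eigenvalues (Section 2). We therefore average over this parameter. We then reduce risk comparisons to an inequality on the $p$ regularization parameters (Section 3). This gives the exact number of tasks at which Stein's paradox begins, in finite or infinite dimension, with an explicit dominating estimator (Section 4).

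The improvement we can guarantee for that estimator is small. Our second main result shows that it is enough to pay for all the negative transfer of a much more aggressive procedure (Section 5). Up to the threshold, every gain therefore causes a loss somewhere. Above it, the gain of the multi-task oracle is available, up to a remainder, with no loss anywhere (Section 6).

We use the following notations.

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or $\ell^2$ norm and inner product.
- $\preceq$ is the order on symmetric operators.
- $u\asymp v$ means that $u/v$ lies between two positive constants.
- $C$ is a constant that may change from line to line.

## 2 Kernel ridge regression with a learned regularization parameter

### 2.1 Model and estimator

Each task consists of noisy values of a function at $n$ fixed inputs. The errors are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma$ known. Dividing by $\sigma$ and diagonalizing the kernel matrix $K$ gives
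$$y_i^j=\theta_i^j+\varepsilon_i^j,\qquad 1\le i\le n,\quad 1\le j\le p,$$
with standard Gaussian errors. Let $\Gamma=\operatorname{Diag}(\gamma_i)$ contain the eigenvalues of $K/\operatorname{tr}K$. The ridge estimator with parameter $\lambda$ is $A_\tau y^j$, where $\tau=\operatorname{tr}K/(n\lambda)$ and
$$A_\tau=\operatorname{Diag}(s_i(\tau)),\qquad s_i(\tau)=\frac{\tau\gamma_i}{1+\tau\gamma_i}.$$
We also allow $n=\infty$ and $\theta^j\in\ell^2$, which is the white-noise model in the eigenbasis of the kernel. Throughout we assume
$$3\le n\le\infty,\qquad \gamma_1\ge\gamma_2\ge\dots>0,\qquad \sum_i\gamma_i=1.\tag{$\mathrm H_K$}$$

Until Section 6, each task may have its own $n$ and $\Gamma$, hence its own inputs and kernel. When all tasks are considered together, $y$ and $\theta$ are stacked, $\tau=(\tau_1,\dots,\tau_p)$, and $\Gamma$ and $A_\tau$ are block diagonal.

The risk is $R(\hat\theta)=\mathbb E\|\hat\theta-\theta\|^2$. An estimator is *admissible* if no other has a risk at most as large for every $\theta$ and smaller for some $\theta$.

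### 2.2 Two ways of tuning

Cross-validation, Mallows' criterion and marginal likelihood all select one value $\hat\tau(y)$. The inadmissibility of the resulting estimators has nothing to do with multi-task learning.

**Property 1.** *Let $p=1$ and $n<\infty$, and suppose that $\Gamma$ has two distinct eigenvalues. Let $\hat\tau:\mathbb R^n\to[0,\infty]$ be measurable. If $A_{\hat\tau(y)}y$ is admissible, then $\hat\tau$ is constant almost everywhere.*

The proof is in Appendix B.

The other usual method averages over $\tau$. Ridge regression is the posterior mean for the prior $\mathcal N(0,\tau\Gamma)$ [19]. For one task, the marginal density with respect to the law $\mathbb P_0$ of the noise is
$$\ell_\tau(y)=\prod_i(1+\tau\gamma_i)^{-1/2}\exp\big(s_i(\tau)y_i^2/2\big).$$
Let $\pi$ be a positive continuous function on $(0,\infty)$ such that, for some $b>0$ and $a\in(0,1]$,
$$\pi(\tau)\asymp\tau^{b-1}\ \text{ on }(0,1],\qquad \pi(\tau)\asymp\tau^{a-1}\ \text{ on }[1,\infty).\tag{$\mathrm H_\pi(a)$}$$

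Task $j$ uses such a prior $\pi_j$, with exponent $a_j$. Put $m_j=\int\pi_j(t)\ell_t(y^j)\,dt$, which is almost surely finite by Lemma 1. We write $\nu_y[\cdot]$ for integration over $\tau$ against the posterior density $\prod_j\pi_j(\tau_j)\ell_{\tau_j}(y^j)/m_j$. The *single-task estimator* is
$$\hat\theta_{\rm ST}=\nu_y[A_\tau y].$$
Its $j$th block depends on $y^j$ only.

**Example 1.** The flat prior on the variance $\tau$ has $a=1$. The flat prior on $\sqrt\tau$ has $a=1/2$. The Jeffreys prior is
$$\pi(\tau)=\Big(\sum_i\frac{\gamma_i^2}{(1+\tau\gamma_i)^2}\Big)^{1/2}.$$
If $n=\infty$ and $\gamma_i\asymp i^{-2\beta}$ with $2\beta>1$, then $\sum_is_i(\tau)^2\asymp\tau^{1/(2\beta)}$ for $\tau\ge1$. The Jeffreys prior then has $b=1$ and $a=1/(4\beta)$.

## 3 Decomposition of the risk

### 3.1 Reduction to a fixed regularization parameter

We call *shrinker* a symmetric operator $B$ with $0\preceq B\preceq I$ and $B\preceq C\Gamma$ for some $C$. The last condition is automatic in finite dimension. In general it gives $B=\Gamma^{1/2}B^\circ\Gamma^{1/2}$ with $B^\circ$ bounded, so that $By$ is defined.

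For a smooth estimator $g$, Stein's unbiased estimate [18] of $R(g)-\|\theta\|^2$ is
$$U[g]=\|g\|^2-2\langle y,g\rangle+2\operatorname{div}g.$$
For a shrinker it equals
$$U_B=2\operatorname{tr}B-\langle y,\widetilde By\rangle,\qquad \widetilde B=2B-B^2.$$

Let $\bar\tau=1+\sum_j\min(\tau_j,1/\gamma^j_{n_j})$, with $1/\gamma_\infty=\infty$. Then $A_\tau\preceq\bar\tau\Gamma$. A measurable family of estimators $(g_\tau)$ is *regular* if $g_\tau(y)=\Gamma^{1/2}h_\tau(\Gamma^{1/2}y)$, where $h_\tau$ is continuously differentiable and, for some $C$ and $k$,
$$\|h_\tau(z)\|+\|\nabla h_\tau(z)\|_{\rm op}\le C\bar\tau^k(1+\|z\|)^k.$$
This condition only serves to justify integrations.

**Property 2.** *For every $\theta$, the risk of $\hat\theta_{\rm ST}$ is finite, and every regular family satisfies*
$$R\big(\nu_y[g_\tau]\big)-R(\hat\theta_{\rm ST})\le\mathbb E\,\nu_y\big[U[g_\tau]-U_{A_\tau}\big].$$

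The proof is in Appendix C. No derivative of the posterior appears on the right. We may thus improve each ridge estimator as if $\tau$ were fixed.

### 3.2 A deformation of the ridge estimator

**Property 3.** *Consider one task, $\tau>0$ and $0\le\phi\le\tau$. The operator*
$$B_{\tau,\phi}=I-(I+2\phi\Gamma)^{1/2}(I+\tau\Gamma)^{-1}$$
*satisfies $0\preceq B_{\tau,\phi}\preceq A_\tau$ and*
$$U_{B_{\tau,\phi}}-U_{A_\tau}\le4\phi\,\partial_\tau\log\ell_\tau(y)+\frac{\phi^2}{\tau}.$$

*Proof.* The first claim follows from $1\le\sqrt{1+2\phi\gamma_i}\le1+\tau\gamma_i$. Put $c_i=(1+\tau\gamma_i)^{-1}$ and $d_i=\sqrt{1+2\phi\gamma_i}-1$. Then
$$2\partial_\tau\log\ell_\tau=\sum_i\gamma_i(c_i^2y_i^2-c_i).\tag{1}$$
Since $2\phi\gamma_i=2d_i+d_i^2$,
$$U_{B_{\tau,\phi}}-U_{A_\tau}=\sum_i\big(2\phi\gamma_ic_i^2y_i^2-2d_ic_i\big)=4\phi\,\partial_\tau\log\ell_\tau+\sum_id_i^2c_i.$$
We conclude with $d_i\le\phi\gamma_i$, $\gamma_ic_i\le1/\tau$ and $\sum_i\gamma_i=1$. ∎

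The square root is chosen so that the data enter only through the derivative of the likelihood. An integration by parts in $\tau$ will remove them.

## 4 The number of tasks at which Stein's paradox begins

Let $\Pi_j(t)=\int_0^t\pi_j$, and define
$$v_j=\frac{a_j\Pi_j}{\pi_j},\qquad V_j=(a_j\Pi_j)^{1/a_j},\qquad Z(\tau)=\sum_{j=1}^p\big(1+V_j(\tau_j)\big),\qquad \alpha=\sum_{j=1}^pa_j-1.$$
Our assumptions give $v_j(t)\asymp t$ and $1+V_j(t)\asymp1+t$. Fix $\kappa$ such that, for all $j$ and $t$,
$$v_j(t)\le\kappa t,\qquad v_j(t)^2\le\kappa t\,(1+V_j(t)).$$
When $\alpha>0$, set
$$\phi_j(\tau)=\frac{\alpha\,v_j(\tau_j)}{\kappa Z(\tau)},\qquad \Delta(\tau)=\frac{\alpha^2}{\kappa Z(\tau)}.$$
We have $\phi_j\le\tau_j$, because $\alpha<p\le Z$. Let $B_\tau$ be block diagonal with blocks $B_{\tau_j,\phi_j(\tau)}$.

**Theorem 1.** *Assume $(\mathrm H_K)$ and $(\mathrm H_\pi(a_j))$ for each task $j$.*

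1. *If $\sum_ja_j\le1$, then $\hat\theta_{\rm ST}$ is admissible. Any estimator whose risk is nowhere larger equals it almost surely.*
2. *If $\sum_ja_j>1$, then $\hat\theta_{\rm JS}=\nu_y[B_\tau y]$ satisfies, for every $\theta$,*
$$R(\hat\theta_{\rm JS})\le R(\hat\theta_{\rm ST})-3\,\mathbb E\,\nu_y[\Delta]<R(\hat\theta_{\rm ST}).$$

*Proof.* Part 1 is proved in Appendix D. For part 2, integration by parts in $\tau_j$ gives
$$\nu_y\big[\phi_j\,\partial_{\tau_j}\log\ell_{\tau_j}\big]=-\nu_y\big[\pi_j^{-1}\partial_{\tau_j}(\pi_j\phi_j)\big]=-\frac\alpha\kappa\,\nu_y\Big[\frac{a_j}Z-\frac{V_j}{Z^2}\Big],$$
where we used $V_j'=V_j/v_j$. Both integrands are bounded in $\tau$. The boundary term $\pi_j\phi_j\ell_{\tau_j}$ vanishes at zero because $\Pi_j(0)=0$. Its limit at infinity is zero because $\phi_j$ is bounded and $m_j<\infty$.

Now $\sum_jV_j\le Z$ and $\sum_j\phi_j^2/\tau_j\le\Delta$. Summing Property 3 over the tasks yields
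$$\nu_y\big[U_{B_\tau}-U_{A_\tau}\big]\le-3\,\nu_y[\Delta].\tag{2}$$
The family $(B_\tau y)$ is regular, so Property 2 concludes. ∎

**Remark 1.** For $\pi_j(t)=t^{a-1}$ we have $v_j(t)=V_j(t)=t$, and $\kappa=1$ is allowed. Then
$$\phi_j=\frac{(ap-1)\,\tau_j}{p+\tau_1+\dots+\tau_p}.$$
This is a James–Stein correction of the regularization parameters, with $ap-1$ playing the part of $p-2$.

Example 1 gives the following thresholds.

**Corollary 1.** *Under $(\mathrm H_K)$, the estimator $\hat\theta_{\rm ST}$ is inadmissible exactly when*

- *$p\ge2$, for the flat prior on $\tau$;*
- *$p\ge3$, for the flat prior on $\sqrt\tau$;*
- *$p>4\beta$, for the Jeffreys prior with $n=\infty$ and $\gamma_i\asymp i^{-2\beta}$.*

In white noise with the Jeffreys prior, the paradox thus begins at five tasks for the Brownian kernel ($\beta=1$). It begins at nine tasks for the periodic Sobolev kernel of order two ($\beta=2$).

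## 5 Reaching an oracle without negative transfer

We now spend part of the gain (2). Fix a set $\mathcal A$ of $N$ shrinkers acting on all the tasks together. They need not commute. Fix also $T\ge144$ and an integer $L\ge1$, and put $\eta=9/T^2$.

### 5.1 A cautious move between two estimators

Let $B$ be a shrinker and $q\in(0,1]$. We consider $N+1$ moves, indexed by $k\in\{0\}\cup\mathcal A$. Move $0$ stays at $D_0=B$, and move $A$ leads to $D_A=A$. Their weights are
$$w_k\propto c_k\,e^{G_k/T},\qquad G_k=U_B-U_{D_k}-\eta\,\|(\widetilde D_k-\widetilde B)y\|^2,$$
with $c_0=1$, $c_A=q/N$ and $\sum_kw_k=1$.

Analyzing exponential weights by Stein's formula is an idea of Leung and Barron [13]; see also [7, 10]. The last term of $G_k$ is added to pay for the derivatives of the weights when the operators do not commute.

**Property 4.** *For every $y$ with $\Gamma^{1/2}y\in\ell^2$ and every $A\in\mathcal A$,*
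$$\sum_kw_k\big(U_{D_k}+\|\nabla\log w_k\|^2\big)\le U_B+Tq,\tag{3}$$
$$\sum_kw_kU_{D_k}\le U_A+\eta\,\|(\widetilde A-\widetilde B)y\|^2+T\log(2N/q).\tag{4}$$

*Proof.* Let $E_k=\widetilde D_k-\widetilde B$, whose operator norm is at most one. The gradient $\nabla G_k=2(I-\eta E_k)E_ky$ has norm at most $3\|E_ky\|$. Since $T\nabla\log w_k$ is $\nabla G_k$ minus its weighted mean,
$$\sum_kw_k\|\nabla\log w_k\|^2\le\eta\sum_kw_k\|E_ky\|^2.$$
The left-hand sides of (3) and (4) are therefore at most $U_B-\sum_kw_kG_k$.

For (3), use $G_0=0$, $w_A\le(q/N)e^{G_A/T}$ and $(-G)_+e^{G/T}\le T$. For (4), the relative entropy of $(w_k)$ with respect to $(c_k/(1+q))$ is nonnegative. Hence
$$\sum_kw_kG_k\ge T\log\frac{\sum_kc_ke^{G_k/T}}{1+q}\ge G_A-T\log(2N/q).\qquad∎$$

### 5.2 The multi-task estimator

After one move, (4) still contains a fraction of the error of the starting point. We therefore iterate, setting
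$$g_{0,B}=By,\qquad g_{l+1,B}=\sum_kw_k\,g_{l,D_k}.$$
Thus $g_{l,B}$ is the mean of $Dy$, where $D$ is the state after $l$ moves from $B$. For each $\tau$, we run this recursion with $q(\tau)=\min\{1,\Delta(\tau)/(LT)\}$ and define
$$\hat\theta_{\rm MT}=\nu_y\big[g_{L,B_\tau}\big].$$

The remainder in the next theorem involves
$$t(\theta^j)=\min\Big\{t\ge\frac3{\gamma_3}:\ \sum_i\frac{(\theta_i^j)^2}{1+t\gamma_i}\le1\Big\},\qquad \operatorname{df}(\theta)=\mathbb E\,\nu_y[\operatorname{tr}A_\tau].$$
Both are finite. If every task has $n<\infty$ observations, then $t(\theta^j)\le(3+\|\theta^j\|^2)/\gamma_n$ and $\operatorname{df}(\theta)\le np$.

**Theorem 2.** *Assume $(\mathrm H_K)$ for each task. Suppose that the tasks use a common prior satisfying $(\mathrm H_\pi(a))$, and that $ap>1$. For every $\theta$,*
$$R(\hat\theta_{\rm MT})\le R(\hat\theta_{\rm ST})-2\,\mathbb E\,\nu_y[\Delta]<R(\hat\theta_{\rm ST}),\tag{5}$$
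*and*
$$\begin{aligned}R(\hat\theta_{\rm MT})\le{}&\Big(1+\frac3T\Big)\min_{A\in\mathcal A}R(Ay)+CT\Big[\log(NLT)+\sum_{j=1}^p\log t(\theta^j)\Big]\\&+2T^{-L}\big(\|\theta\|^2+2\operatorname{df}(\theta)\big).\end{aligned}\tag{6}$$
*The constant $C$ depends only on $\pi$.*

*Proof.* Let $g=\sum_kw_kg_k$ be a mixture of smooth estimators. Since $\sum_k\nabla w_k=0$,
$$\begin{aligned}U[g]&=\sum_kw_k\Big(U[g_k]-\|g_k-g\|^2+2\langle\nabla\log w_k,g_k-g\rangle\Big)\\&\le\sum_kw_k\big(U[g_k]+\|\nabla\log w_k\|^2\big).\end{aligned}$$
By (3) and induction, $U[g_{l,B}]\le U_B+lTq$. In particular,
$$U[g_{L,B_\tau}]\le U_{B_\tau}+\Delta(\tau).$$

The weights are smooth functions of $z=\Gamma^{1/2}y$, with gradients bounded by a polynomial in $\bar\tau$ and $\|z\|$, uniformly in $q$. The family $(g_{L,B_\tau})$ is therefore regular. Inequality (5) follows from (2) and Property 2. Inequality (6) is proved in Appendix E. ∎

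**Remark 2.** The mechanism is the difference between (3) and (4). The possible loss is linear in $q$, whereas the distance to the oracle grows only like $\log(1/q)$. A polynomially small gain $\Delta$ thus buys the oracle at a logarithmic price.

## 6 Comparison with the multi-task and single-task oracles

We return to the setting of [15], with $n<\infty$ inputs and a kernel matrix shared by all tasks. Let $f\in\mathbb R^{np}$ contain the values of the regression functions. Risks are now normalized as $\mathfrak R=\sigma^2R/(np)$.

The single-task oracle risk $\mathfrak R^\star_{\rm ST}$ is the infimum over the operators $A_\tau$, with one parameter per task. The multi-task oracle risk $\mathfrak R^\star_{\rm MT}$ is the infimum over the operators
$$\frac{\mathbf 1\mathbf 1^\top}p\otimes A_t+\Big(I_p-\frac{\mathbf 1\mathbf 1^\top}p\Big)\otimes A_{t'},\qquad t,t'\in[0,\infty],$$
which regularize the mean of the tasks and the deviations from it separately.

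**Corollary 2.** *Let $n\ge3$, let $K$ be positive definite, and assume $(\mathrm H_\pi(a))$ with $ap>1$. There is an estimator that satisfies, for every $f$, both $\mathfrak R(\hat\theta_{\rm MT})<\mathfrak R(\hat\theta_{\rm ST})$ and*
$$\begin{aligned}\mathfrak R(\hat\theta_{\rm MT})\le{}&\Big(1+\frac3{\log n}\Big)\min\big(\mathfrak R^\star_{\rm MT},\mathfrak R^\star_{\rm ST}\big)\\&+C\,\frac{\sigma^2\log n}n\,\log\Big[\frac{\operatorname{tr}K}{\lambda_{\min}(K)}\Big(3+\frac{\|f\|^2}{p\sigma^2}\Big)\Big]+\frac2{n^4}\,\frac{\|f\|^2}{np},\end{aligned}$$
*where $C$ depends only on $\pi$.*

*Proof.* Take the $n$ values of $t\in(0,\infty]$ for which $\operatorname{tr}A_t^2$ is an integer. Rounding a parameter up to this grid does not increase the bias. It adds at most one to the variance in each of the $p$ task directions.

Let $\mathcal A$ contain the operators of both families with parameters on the grid, so that $N\le n^p+n^2$. Apply Theorem 2 with $T=\max(144,\log n)$ and $L=\lceil\log n\rceil$. Conclude with $T^{-L}\le n^{-4}$, $1/\gamma_n\ge n$ and the concavity of the logarithm. ∎

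Under the polynomial decay assumptions of [15], with fixed amplitudes and noise level, the remainder is $O(\log^2n/n)$ uniformly in $p$. For fixed $p$ it is negligible compared with the oracle rates found there. The same estimator covers the cluster case and the outlier case.

**Example 2.** The gain over $\hat\theta_{\rm ST}$ can be of first order. Let $\gamma_i\propto i^{-2\beta}$ with $2\beta>1$, and fix $p>1/a$. Let all the $\theta^j$ equal one draw from $\mathcal N(0,n\Gamma)$, and average the risks over this draw.

Any estimator that treats the tasks separately has average risk $R$ at least $p\operatorname{tr}A_n$. Ridge regression on the mean of the tasks attains $\operatorname{tr}A_{pn}$. For $t\in\{n,pn\}$ we have $\operatorname{tr}A_t\sim c\,t^{1/(2\beta)}$. By Corollary 2, the ratio of the average risks of $\hat\theta_{\rm MT}$ and $\hat\theta_{\rm ST}$ is at most $p^{1/(2\beta)-1}+o(1)$ as $n\to\infty$.

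## 7 Conclusion

For Gaussian noise with known variance and Bayesian tuning under $(\mathrm H_\pi(a))$, there are two regimes.

- If $ap\le1$, every estimator that improves on separate learning for some tasks does worse for others.
- If $ap>1$, one estimator is better for all collections of tasks and satisfies an oracle inequality over any prescribed finite set of shrinkers.

These statements concern the total risk, not the risk of each task. For cross-validation and other plug-in rules we have proved inadmissibility only, and an analogue of Theorem 2 for them remains open. So do the cases of unknown variance and of out-of-sample risk in random design. Finally, the grid used for the single-task oracle in Corollary 2 is exponential in $p$, whereas the multi-task oracle needs only $n^2$ operators.

# Appendices

## A Control of the posterior

**Lemma 1.** *For one task, the following hold, with $C$ depending only on $\pi$.*

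1. *For $\tau'\ge\tau$, $\ell_{\tau'}\ge e^{-(\tau'-\tau)/2}\ell_\tau$. Moreover $\ell_\tau\le C(1+\tau)m$.*
2. *Almost surely $m<\infty$, and $\mathbb E\,\nu_y[\log(1+\tau)]\le C\log t(\theta)$.*
3. *If $n=\infty$, then $\mathbb E\,\nu_y[\tau^k]<\infty$ for every $k\ge1$. This also holds when $y\sim\mathcal N(0,I+\Gamma)$.*

*Proof.* Equation (1) gives $\partial_\tau\log\ell_\tau\ge-1/2$. Hence $m\ge e^{-1/2}\ell_\tau\int_\tau^{\tau+1}\pi$, which proves part 1.

Fix an integer $r$ with $3\le r\le n$, and let $t=\max\{t(\theta),3/\gamma_r\}$. For $\tau\ge t$, put $c_i=(1+t\gamma_i)^{-1}$ and $d_i=s_i(\tau)-s_i(t)\in[0,c_i)$. If the $y_i$ are independent $\mathcal N(\mu_i,\omega_i)$ variables with $1\le\omega_i\le1+\gamma_i$, then
$$\mathbb E\frac{\ell_\tau}{\ell_t}=\prod_i\Big(\frac{1-d_i/c_i}{1-d_i\omega_i}\Big)^{1/2}\exp\Big(\frac{d_i\mu_i^2}{2(1-d_i\omega_i)}\Big).$$
Every square root is at most one, because $c_i\omega_i\le1$. For $i\le r$ we have $c_i\omega_i\le1/2$ and $1-d_i/c_i\le2t/\tau$, so the square root is at most $2\sqrt{t/\tau}$.

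We use two laws. For $\mathcal N(0,I+\Gamma)$, the exponentials equal one. For $\mathcal N(A_t\theta,I)$, their product is at most $\exp(\frac12\sum_ic_i\theta_i^2)\le e^{1/2}$.

Under both laws $\int_t^\infty\pi\ell_\tau/\ell_t$ has finite expectation. Since both are equivalent to the law of the data, $m<\infty$ almost surely. By part 1, under both laws and for $u\ge t$,
$$\mathbb E\,\nu_y[\mathbf 1_{\tau\ge u}]\le C_r\,t^{1+r/2}u^{1-r/2}.$$
Finally $\|\theta-A_t\theta\|^2=\sum_ic_i^2\theta_i^2\le1$. A change of measure and the Cauchy–Schwarz inequality then give, under $\mathcal N(\theta,I)$,
$$\mathbb E\,\nu_y[\mathbf 1_{\tau\ge u}]\le C_r\,t^{(r+2)/4}u^{-(r-2)/4}.$$
Take $r=3$ for part 2, and $r$ large for part 3. ∎

## B Proof of Property 1

We use the complete class theorem of Brown [5, Theorem 3.1.1]. An admissible estimator of a Gaussian mean equals $\nabla\log M$ almost everywhere, where $M(y)=\int e^{\langle\theta,y\rangle}\mu(d\theta)$ is finite on $\mathbb R^n$ and $\mu$ is a nonzero positive measure. In particular, $M$ extends to an entire function.

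Relabel the coordinates so that $\gamma_1\ne\gamma_2$. We have $s_i=h_i(s_1)$, with
$$h_i(s)=\frac{\gamma_is}{\gamma_1(1-s)+\gamma_is}.$$
The derivative $h_2'$ is positive and strictly monotone on $[0,1]$.

By continuity, $|\partial_1\log M|\le|y_1|$ everywhere. Thus $s(y)=\partial_1\log M/y_1$ extends to a real-analytic function with values in $[0,1]$, and $\partial_i\log M=h_i(s)y_i$ everywhere. The symmetry of second derivatives gives
$$y_1\,\partial_is=h_i'(s)\,y_i\,\partial_1s.\tag{7}$$

Fix $y_3,\dots,y_n$. By (7), $s$ is constant along the solutions of $\dot y_1=-h_2'(s)y_2$, $\dot y_2=y_1$. Every $(y_1,y_2)\neq0$ therefore lies on an ellipse $y_1^2+h_2'(s)y_2^2=c$, with $c>0$, on which $s$ is constant. On this ellipse, for some $M_0>0$,
$$M=M_0\,e^{(sy_1^2+h_2(s)y_2^2)/2},\qquad \partial_1M=sy_1M,\qquad \partial_2M=h_2(s)y_2M.$$
Parametrize the ellipse by an angle and let the angle be complex. The three identities extend to all complex solutions of the equation of the ellipse.

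Suppose that two such ellipses carry values $s\ne s^*$. Their equations are independent linear equations in $(y_1^2,y_2^2)$, so they have a common complex solution. At this point $M\ne0$ and $(y_1,y_2)\ne0$. The last two identities force $s=s^*$, a contradiction.

Hence $\partial_1s=0$, and (7) shows that $s$ is constant. So is $\hat\tau$, almost everywhere. ∎

## C Proof of Property 2

By Lemma 1, $\bar\tau$ has moments of all orders under $\mathbb E\,\nu_y$. So do $\|\Gamma^{1/2}y\|$ and $\|\Gamma^{1/2}\varepsilon\|$. Since $\|A_\tau y\|^2\le\bar\tau\|\Gamma^{1/2}y\|^2$, so does $\|\hat\theta_{\rm ST}\|$, and the risk is finite.

Put $e_\tau=g_\tau-A_\tau y$ and $e=\nu_y[e_\tau]$. Let $i$ run over the coordinates of all tasks. The logarithmic derivative in $y_i$ of the posterior density is $(A_\tau y-\hat\theta_{\rm ST})_i$. Changing one coordinate within a bounded set changes $\ell_\tau$ by a factor bounded uniformly in $\tau$, so we may differentiate under the integral. We get
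$$\partial_ie_i+e_i(\hat\theta_{\rm ST}-y)_i=\nu_y\big[\partial_ie_{\tau,i}+e_{\tau,i}(A_\tau y-y)_i\big].$$

Stein's identity states that $\mathbb E[\varepsilon_ie_i]=\mathbb E[\partial_ie_i]$. Regularity, the moment bounds and $\operatorname{tr}\Gamma<\infty$ make all the sums over $i$ absolutely convergent in expectation. Therefore
$$\mathbb E\langle e,\hat\theta_{\rm ST}-\theta\rangle=\mathbb E\,\nu_y\big[\operatorname{div}e_\tau+\langle e_\tau,A_\tau y-y\rangle\big].$$
The difference of the risks is twice this quantity plus $\mathbb E\|e\|^2$. We conclude with $\|e\|^2\le\nu_y[\|e_\tau\|^2]$ and
$$U[g_\tau]-U_{A_\tau}=2\operatorname{div}e_\tau+2\langle e_\tau,A_\tau y-y\rangle+\|e_\tau\|^2.\qquad∎$$

## D Proof of Theorem 1, part 1

We use the method of Blyth [4], with finite priors indexed by $\zeta\in(0,1]$. Here $C$ may depend on the kernels, the priors and $p$, but not on $\zeta$. We write $m=\prod_jm_j$.

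### D.1 The approximating priors

Let $r_j=\min(n_j,5)$ and define
$$x_j=\frac{\gamma^j_{r_j}}8\sum_{i\le r_j}(y_i^j)^2,\qquad \chi_j=\mathbf 1_{\tau_j\ge1},\qquad x=\sum_j\chi_jx_j.$$
With $\rho=\zeta^{1/\zeta}$, let
$$H(x)=e^{-\rho x}H_0(x),\qquad H_0(x)=\int_0^1\zeta u^{\zeta-1}e^{-ux}\,du.$$
The function $H$ is a mixture of the functions $e^{-ux}$ with $u\in[\rho,2]$. It is convex and decreasing, and it tends to one pointwise as $\zeta\to0$.

For $\tau_j\ge1$ and $i\le r_j$, we have $s_i\ge\gamma^j_{r_j}/2$. Multiplying $\ell_{\tau_j}$ by $e^{-ux_j}$ replaces these $s_i$ in the exponent by $s_i'=s_i-u\gamma^j_{r_j}/4\in[0,s_i]$. The result is the marginal density of a centered Gaussian prior with variances at most $\tau_j\gamma_i$, times a constant at most $C_\zeta\tau_j^{-r_j/2}$. Consequently
$$m_\zeta=m\,\nu_y[H(x)]$$
is the marginal density of a finite prior.

Its Bayes risk is finite: estimate $\theta^j$ by $y^j$ if $n_j\le4$, and by zero otherwise. Its Bayes estimator is $\hat\theta_\zeta=\nabla\log m_\zeta$. Put
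$$\mathcal E_\zeta=\int\|\hat\theta_\zeta-\hat\theta_{\rm ST}\|^2m_\zeta\,d\mathbb P_0.$$

Suppose that $\hat\theta_{\rm ST}+g$ has a risk nowhere larger than that of $\hat\theta_{\rm ST}$. Comparing Bayes risks shows that it is at least as close to $\hat\theta_\zeta$ in $L^2(m_\zeta\mathbb P_0)$. Hence $\int\|g\|^2m_\zeta\,d\mathbb P_0\le4\mathcal E_\zeta$. By Fatou's lemma, $g=0$ almost surely once we prove that $\mathcal E_\zeta\to0$.

### D.2 The difference of the estimators

Let $x^{-j}=x-\chi_jx_j$ and $P_j=\nu_y[1-\chi_j]$. Let $\hat\theta_0^j$ be the posterior mean of $A_{\tau_j}y^j$ given $\tau_j<1$. The $\tau_j$ are independent under the posterior, so
$$\nu_y[H]\,(\hat\theta_\zeta^j-\hat\theta_{\rm ST}^j)=\nu_y[\chi_jH'(x)]\,\nabla x_j+P_j\,\nu_y\big[H(x^{-j}+x_j)-H(x^{-j})\big]\,(\hat\theta_{\rm ST}^j-\hat\theta_0^j).$$
We have the three bounds
$$\|\nabla x_j\|^2\le x_j,\qquad |H(x^{-j}+x_j)-H(x^{-j})|\le x_j|H'(x^{-j})|,\qquad \nu_y[H]\ge P_j\,\nu_y[H(x^{-j})].$$
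With $J(x)=(1+x)H'(x)^2/H(x)$, the Cauchy–Schwarz inequality gives
$$\nu_y[H]\,\|\hat\theta_\zeta-\hat\theta_{\rm ST}\|^2\le2\,\nu_y[J(x)]+2\sum_jP_j\,x_j^2\,\|\hat\theta_{\rm ST}^j-\hat\theta_0^j\|^2\,\nu_y[J(x^{-j})].$$

By Lemma 1, part 1, $P_jm_j\le C\ell_1(y^j)$. Under $\mathcal N(0,I+\Gamma)$, the variables $x_j$, $\|\hat\theta_0^j\|$ and $\|\hat\theta_{\rm ST}^j\|$ have moments of all orders. For $n_j=\infty$ this follows from part 3 of the same lemma.

Let $\mathbb M$ be the measure $\prod_j\pi_j(\tau_j)\ell_{\tau_j}(y^j)\,d\tau\,d\mathbb P_0$, and let $\mathbb M^{-j}$ be the same measure without task $j$. Integrating the last inequality against $m\,\mathbb P_0$ yields
$$\mathcal E_\zeta\le2\int J(x)\,d\mathbb M+C\sum_j\int J(x^{-j})\,d\mathbb M^{-j}.\tag{8}$$

### D.3 Control of the integrals

Given $\tau_j\ge1$, the probability that $x_j\le u$ is at most $C(u/\tau_j)^{3/2}$. The mass of $\{\chi_jx_j\le u\}$ for task $j$ is therefore at most
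$$\Pi_j(1)+C\int_1^\infty\tau^{a_j-1}\min\{1,(u/\tau)^{3/2}\}\,d\tau\le C(1+u)^{a_j}.$$
Since $\sum_ja_j\le1$, we get $\mathbb M(x\le u)\le C(1+u)$. The same bound holds for $\mathbb M^{-j}(x^{-j}\le u)$.

Integration by parts gives $xH_0'=\zeta(e^{-x}-H_0)$. Log-convexity gives $|H_0'|/H_0\le|H_0'(0)|\le\zeta$. Hence $(1+x)|H_0'|\le2\zeta H_0$. Also $H_0(x)\le\min(1,x^{-\zeta})$. It follows that
$$J(x)\le C\zeta^2(1+x)^{-1-\zeta}+C\rho^2(1+x)^{1-\zeta}e^{-\rho x}.$$
Summing over dyadic values of $1+x$ bounds each integral in (8) by $C\zeta+C\rho^\zeta=2C\zeta$. Thus $\mathcal E_\zeta\to0$. ∎

## E Proof of the oracle inequality (6)

### E.1 A deviation bound

For a shrinker $B$, put $\mu=(I-B)\theta$, so that $R(By)=\|\mu\|^2+\operatorname{tr}B^2$. Define
$$S_B=U_B+\|\theta\|^2+2\langle\varepsilon,\theta\rangle,\qquad Q_B=\|\widetilde By-\theta\|^2.$$
Expanding gives
$$S_B=\|By-\theta\|^2+2\langle\varepsilon,\mu\rangle-2\big(\langle\varepsilon,B\varepsilon\rangle-\operatorname{tr}B\big),\qquad Q_B=\|\widetilde B\varepsilon-(I-B)\mu\|^2.$$
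In particular, $\mathbb ES_B=R(By)$ and $\mathbb EQ_B\le4R(By)$.

**Lemma 2.** *Let $0\le4\xi<\zeta\le1$ and $\lambda=(\zeta-4\xi)/18$. Then*
$$X_B=(1-\zeta)\|By-\theta\|^2+\xi Q_B-S_B\quad\text{satisfies}\quad\mathbb Ee^{\lambda X_B}\le1.$$

*Proof.* We have $\mathbb EX_B\le-18\lambda R(By)$ and
$$X_B-\mathbb EX_B=\langle h,\varepsilon\rangle+\langle\varepsilon,M\varepsilon\rangle-\operatorname{tr}M,$$
where $h=-2(I-\zeta B)\mu-2\xi\widetilde B(I-B)\mu$ and $M=2B-\zeta B^2+\xi\widetilde B^2$. Thus $\|h\|\le3\|\mu\|$ and $0\preceq M\preceq3B$. Since $\lambda\|M\|_{\rm op}\le1/4$, diagonalizing $M$ gives
$$\log\mathbb Ee^{\lambda(X_B-\mathbb EX_B)}\le\lambda^2\big(\|h\|^2+2\operatorname{tr}M^2\big)\le18\lambda^2R(By).\qquad∎$$

### E.2 Application to the sequence of moves

Given $y$, draw $\tau$ from the posterior, start at $B_\tau$ and make $l$ moves. Label the state by $\tau$ if all the moves were move $0$, and by its element of $\mathcal A$ otherwise. Let $\omega_l$ be the law of this label on $(0,\infty)^p\sqcup\mathcal A$. Then $\hat\theta_{\rm MT}=\int By\,d\omega_L$.

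Let $\omega^\circ$ give mass $1/2$ to the uniform law on $\mathcal A$, and mass $1/2$ to the density proportional to $\prod_j\pi(\tau_j)(1+\tau_j)^{-2}$. On $(0,\infty)^p$, the measure $\omega_l$ is bounded by the posterior. By Lemma 1, part 1,
$$\frac{d\omega_l}{d\omega^\circ}\le2\prod_jC(1+\tau_j)^3\ \text{ on }(0,\infty)^p,\qquad \frac{d\omega_l}{d\omega^\circ}\le2N\ \text{ on }\mathcal A.$$

Moreover $Z\le Cp\prod_j(1+\tau_j)$. The number $\alpha=ap-1$ is bounded below by a positive constant depending only on $a$, and $t(\theta^j)\ge9$. Part 2 of Lemma 1 now shows that both $\mathbb E\operatorname{KL}(\omega_l,\omega^\circ)$ and $\mathbb E\,\nu_y[\log(2N/q)]$ are at most
$$\mathcal K=C\Big[\log(NLT)+\sum_j\log t(\theta^j)\Big].$$

We use the change of measure familiar from PAC-Bayesian bounds [14]:
$$\lambda\int X_B\,d\omega_l\le\operatorname{KL}(\omega_l,\omega^\circ)+\log\int e^{\lambda X_B}\,d\omega^\circ.$$
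By Lemma 2 and Jensen's inequality, $\mathbb E\int X_B\,d\omega_l\le\mathcal K/\lambda$.

Put $\bar S_l=\mathbb E\int S_B\,d\omega_l$ and $\bar Q_l=\mathbb E\int Q_B\,d\omega_l$, which are finite by Lemma 1. The choice $(\zeta,\xi)=(1,1/8)$ gives
$$\bar Q_l\le8\bar S_l+288\,\mathcal K.\tag{9}$$
The choice $(\zeta,\xi)=(1/T,0)$, with the convexity of the loss, gives
$$(1-1/T)\,R(\hat\theta_{\rm MT})\le\bar S_L+18\,T\mathcal K.\tag{10}$$

### E.3 End of the proof

Let $A\in\mathcal A$ have the smallest risk $R^\star$. In (4) we may replace $U$ by $S$, since their difference does not depend on the shrinker. Also $\|(\widetilde A-\widetilde B)y\|^2\le2Q_A+2Q_B$. Integrating (4) and using (9), we obtain
$$\begin{aligned}\bar S_{l+1}&\le(1+8\eta)R^\star+2\eta\,\bar Q_l+T\mathcal K\\&\le(1+8\eta)R^\star+(T+1)\mathcal K+16\eta\,\bar S_l.\end{aligned}$$
Since $T\ge144$, we have $16\eta\le1/T$. Since $U_{B_\tau}\le2\operatorname{tr}A_\tau$, we have $\bar S_0\le\|\theta\|^2+2\operatorname{df}(\theta)$. Iterating gives
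$$\bar S_L\le\frac{(1+\frac1{2T})R^\star+(T+1)\mathcal K}{1-1/T}+T^{-L}\big(\|\theta\|^2+2\operatorname{df}(\theta)\big).$$
Inequality (6) follows from (10) and $(1+\frac1{2T})(1-\frac1T)^{-2}\le1+\frac3T$. ∎
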